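# Polylogarithmic Strong Regret in Decentralized Multiuser Resource Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study users who share resources whose states follow restless Markov chains with unknown transition matrices. Rewards are user-specific and depend arbitrarily on congestion. Existing algorithms for this problem compete with the best static allocation. We compete with the best decentralized *dynamic* policy that knows the model, which may use unbounded memory, signal through congestion and pay for messages. For every reward table and Lebesgue-almost every choice of transition matrices, we obtain regret $O(\log^6 T)$, including communication, computation and switching costs. In systems where a user cannot switch in two consecutive slots, the same bound holds with no communication. The main step is a stability theorem: up to logarithms, and on average over the model, a parameter error $\varepsilon$ costs only $\varepsilon^2$ per slot. Its proof uses no optimality equation.

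**Index Terms.** Restless bandits, resource sharing, decentralized control, strong regret.

## I. Introduction

We consider the resource sharing problem of Tekin and Liu [1]. In each slot every user selects a resource, and its reward depends on the state of that resource and on how many users selected it. The users want to maximize their total reward without knowing how the states evolve.

Tekin and Liu obtain logarithmic *weak* regret, measured against the best fixed allocation. With Markovian resources, a fixed allocation can be far from optimal. On two slowly varying on/off channels, a user who leaves a channel when it turns off earns about $3/4$ per slot, while a user who never moves earns $1/2$ [7, Example 1]. The natural benchmark is therefore the best dynamic policy. The corresponding loss, called *strong* regret, is mentioned in [1] and set aside.

Decentralization makes this benchmark hard even if the users can pool their statistics now and then. What a user knows about the current states is private and quickly becomes stale. An optimal policy must trade reward against sensing and signaling, and it may depend on entire private histories. There is no evident analogue of the suboptimality gap on which [1] relies. It is not even clear that an optimal policy tolerates a small error in the model.

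We prove that polylogarithmic strong regret is nevertheless attainable on almost every instance.

- With costly communication, priced per broadcast as in [1], the strong regret is $O(\log^6T)$ (Theorem 2). Learning adds $O(\log T)$ broadcasts and $O(\log T)$ computations. It needs no bound on any gap or mixing time.
- With congestion feedback and no communication, the same holds in systems where a user who switches must stay for the next slot (Theorem 3).
- For almost every reward table, both results remain true when each user senses nothing but its own reward (Corollary 1).

The proofs rest on Theorem 1, which replaces the gap. We show that the curvature of a policy's value, as a function of the transition matrices, is controlled by its suboptimality and by how far the optimal gain is from affine. This forces the optimal gain to be nearly convex. A nearly convex function is nearly affine around most points, which closes the argument.

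Section II reviews earlier work and Section III defines the models. Section IV proves the stability theorem. Sections V and VI treat costly communication and limited feedback. Section VII discusses an extension and the limitations, and Section VIII concludes.

## II. Related work

Logarithmic regret against static allocations is known for decentralized restless bandits with collisions [2], [3], [4] and with sharing [1]. We borrow from [1] and [3] the deterministic sequencing of growing blocks, and the idea of exploring slightly more than logarithmically when constants are unknown. Sending bits through deliberate collisions comes from the i.i.d. literature [5], which is surveyed in [6].

Strong regret has been studied for a single user. Ortner, Ryabko, Auer and Munos [7] prove an $\tilde O(\sqrt T)$ bound and a worst-case $\Omega(\sqrt T)$ bound. The closest result to ours is by Tekin and Liu [8], who obtain instance-dependent logarithmic and near-logarithmic bounds under additional conditions. Barak et al. [9] obtain logarithmic regret against the myopic policy. These analyses use the information state of one decision maker who sees every observation as it is made.

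For several decision makers, finite-horizon planning is NEXP-complete in general [10]. The common information approach [11] gives a dynamic program, but over beliefs on private histories, and in our model those histories grow without bound. Learning results cover finite-horizon teams under structural assumptions [12], [13] and certain linear-quadratic teams, where the regret is $\tilde O(\sqrt T)$ [14]. We know of no earlier polylogarithmic bound against the optimal decentralized policy of a restless system.

Section IV uses three classical devices: likelihood-ratio derivatives [15], a Glaeser-type bound on the derivative of a nonnegative function [16], and the fact that second differences of a convex function are small on average. The new ingredient is the induction over time scales that links them.

## III. Problem formulation and preliminaries

There are $M$ users and a set $\mathcal K$ of $K\ge2$ resources. Resource $k$ has a finite state space $S^k$ with at least two elements. Its state $s^k_t$ is a Markov chain with transition matrix $P^k$. The chains are independent and unaffected by the users. Write $X_t=(s^k_t)_k$, let $X_0=z$ be arbitrary, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

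The parameter $\theta\in\mathbb R^d$ lists the entries of the matrices $P^k$, omitting their last columns. Let $\Theta$ be the open set on which all transition probabilities are positive. It contains almost every parameter. Put
$$p_\theta(z,z')=\prod_kP^k(z_k,z'_k),\qquad q(\theta)=\min_{z,z'}p_\theta(z,z').$$
Norms are $\ell_1$ norms, and $B(\theta,\rho)$ is a closed ball.

In slot $t$, user $i$ selects a resource $k$ and receives $r^i_k(s^k_t,n^k_t)\in[0,1]$, where $n^k_t$ is the number of users on $k$. It observes this reward, $s^k_t$ and $n^k_t$. Changing resource costs $C_{swc}$, and computing a plan costs $C_{cmp}$. The users know $M$, the state spaces, the costs, their own indices and the time. They know neither $\theta$ nor the table $r$.

### A. User-specific rewards with costly communication

At the end of any slot, any user may broadcast a message. As in [1], each broadcast costs $C_{com}$, whatever its content.

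### B. User-specific rewards with limited feedback

There are no messages, and we set $C_{com}=0$. No user may switch in two consecutive slots. This rule binds the benchmark as well as the learner.

### C. Policies and strong regret

The rest of this section and Section IV apply to both models. Let $w_t$ be the total reward in slot $t$ minus switching and communication costs, divided by $M(1+C_{swc}+C_{com})$. Thus $|w_t|\le1$.

A *policy* gives each user deterministic rules for selecting and broadcasting, based on the states, congestion levels and messages it has seen. No switch is charged in its first slot. The selections in slot $t$ are $\mathcal F_{t-1}$-measurable. The payoff $w_t$ is a function of $X_1,\dots,X_t$ that does not involve $\theta$.

For nonempty $A\subseteq\mathcal K$, let $\Pi^A_H$ be the set of $H$-slot policies that select only resources in $A$, on every state path. Define
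$$J^\pi_H(z,\theta)=E_{z,\theta}\sum_{t=1}^Hw_t,\qquad W^A_H(\theta)=\max_{z}\max_{\pi\in\Pi^A_H}J^\pi_H(z,\theta).$$
The maxima exist because only finitely many payoff functions arise. Randomization would not increase them. Coupling the chains step by step gives
$$|J^\pi_H(z,\theta)-J^\pi_H(z,\theta')|\le2H^2\|\theta-\theta'\|.\tag{1}$$

The *strong regret* of a learning algorithm that performs $m_{cmp}(T)$ computations by time $T$ is
$$R(T)=\max_{\pi\in\Pi^{\mathcal K}_T}J^\pi_T(z,\theta)-E\sum_{t=1}^Tw_t+C_{cmp}\,E\,m_{cmp}(T).$$

We use two operations on policies.

*Continuation.* Fix $X_1,\dots,X_t$ and hard-wire each user's history into its rules. The next $h$ slots of a policy in $\Pi^A_H$ then form a policy $\pi'\in\Pi^A_h$. Their payoff is that of $\pi'$ minus a nonnegative, $\mathcal F_t$-measurable switching charge.

*Runs.* A *run* of $\pi$ consists of two link slots followed by $\pi$. In the first link slot all users stay where they are. In the second they move to their initial selections under $\pi$. Runs can follow one another in both models.

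**Lemma 1 (Restart).** For $\theta\in\Theta$, let $C(\theta)=4+1/q(\theta)$. There is a continuous function $g_A:\Theta\to[0,1]$, the *optimal gain*, such that for every $H$:

1. $Hg_A(\theta)\le W^A_H(\theta)\le Hg_A(\theta)+C(\theta)$.
2. Some $\pi\in\Pi^A_H$ satisfies $J^\pi_H(z,\theta)\ge Hg_A(\theta)-C(\theta)$ for all $z$.

*Proof.* Drop $A$ and $\theta$. Continuation gives $W_{H+h}\le W_H+W_h$. Hence $g=\lim W_H/H=\inf W_H/H$ exists. A slot in which everyone stays and is silent has nonnegative payoff, so $W_{H-1}\le W_H$ and $g\in[0,1]$.

Let $(\pi,z^*)$ attain $W_H$, and let $f(z')$ be the expected payoff of $\pi$ given $X_1=z'$. Then $f\le1+W_{H-1}\le1+W_H$, and
$$\sum_{z'}p(z^*,z')\,\bigl(1+W_H-f(z')\bigr)=1.$$
Every term is nonnegative, so $f\ge W_H-1/q$ everywhere. This proves part 2.

Repeated runs of $\pi$ give $(H+2)g\ge W_H-1/q-2$, which completes part 1. Finally, $g$ is a locally uniform limit of the continuous functions $W_H/H$. ∎

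The only concentration result we need is Azuma's inequality. A sum of $h$ martingale differences, each bounded by $b$, exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2hb^2))$.

## IV. Stability of optimal decentralized policies

Fix $A$ and omit it from the notation. For $H=2^N$ and $\varepsilon_N=N^{-7/4}2^{-N/2}$, define
$$\mathcal E_N(\theta)=\min_{\pi\in\Pi_H}\ \max_{z}\ \max_{\theta'\in B(\theta,\varepsilon_N)}\bigl[W_H(\theta')-J^\pi_H(z,\theta')\bigr]\ge0.$$
This is the total loss over $H$ slots from knowing the parameter only to within $\varepsilon_N$. We show that its average over $\theta$ stays bounded as $N$ grows.

Fix a compact $Q\subset\Theta$. Choose a smooth $\psi\ge1_Q$ with compact support in $\Theta$, and a compact neighborhood $Q'\subset\Theta$ of that support. Let $C=\max_{Q'}C(\theta)$. In this section, $c$ denotes constants depending only on $\psi$, $Q'$ and the state spaces. We take $N$ sufficiently large in terms of the same data.

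Fix $\theta_0\in\operatorname{supp}\psi$. For $j\geq 0$, set
$$\Lambda=N^{7/4},\qquad\rho_j=2^{-j/2}/\Lambda,\qquad B_j=B(\theta_0,\rho_j)\subset Q'.$$
Among affine functions that dominate $g$ on $B_j$, let $a_j$ minimize $\max_{B_j}(a_j-g)$. Put
$$\sigma_j=2^j\max_{B_j}(a_j-g),\qquad\bar\sigma=\frac1N\sum_{j=0}^N\sigma_j.$$
Then $0\le\sigma_j\le2^j$. Moreover, $\sigma_j$ is $2^{j+1}$ times the uniform distance on $B_j$ from $g$ to the affine functions, so it is continuous in $\theta_0$.

For $\pi\in\Pi_{2^j}$, define
$$D^\pi_j(z,\theta)=2^jg(\theta)+2C-J^\pi_{2^j}(z,\theta),$$
$$F^\pi_j(z,\theta)=2^ja_j(\theta)+2C+\bar\sigma-J^\pi_{2^j}(z,\theta).$$
The first quantity measures the suboptimality of $\pi$. The second is a polynomial in $\theta$ that approximates it. By Lemma 1, on $B_j$ we have
$$D^\pi_j\ge C\ge1,\qquad D^\pi_j+\bar\sigma\le F^\pi_j\le D^\pi_j+\bar\sigma+\sigma_j.\tag{2}$$

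**Lemma 2.** If $f\ge0$ and $|f''|\le f/2$ on $[-1,1]$, then $\max f\le4f(0)$ and $|f'(0)|\le2f(0)$.

*Proof.* Let $\mu=\max f$. Taylor's theorem gives $|f(u)-f(0)-uf'(0)|\le\mu/4$. Hence $f(u)\le f(u)+f(-u)\le2f(0)+\mu/2$, and so $\mu\le4f(0)$. Since $f(\pm1)\ge0$, we also have $|f'(0)|\le f(0)+\mu/4\le 2f(0)$. ∎

The next lemma is the central estimate. It holds for every policy, which allows the induction to be applied to continuations.

**Lemma 3 (Curvature).** There is $\eta=cN^{-1/4}$ such that the following hold for all $0\le j\le N$, all $\pi\in\Pi_{2^j}$, all $z$ and all unit vectors $e$.

(a) On $B_j$, $\ \rho_j^2\,|\partial_e^2J^\pi_{2^j}|\le\eta\,(D^\pi_j+\bar\sigma)$.

(b) On $B_{j+1}$, $\ |\partial_eF^\pi_j|\le8F^\pi_j/\rho_j$.

(c) On $B_j$, $\ F^\pi_j\le4F^\pi_j(z,\theta_0)$.

*Proof.* Suppose (a) holds at level $j$ with $\eta\le1/2$. By (2), $\rho_j^2|\partial^2_eF_j^\pi|\le F_j^\pi/2$ on $B_j$. For $\theta\in B_{j+1}$, the segment $\theta+u\rho_je/4$, $|u|\le1$, lies in $B_j$. Lemma 2 on this segment gives (b). Lemma 2 on the segment $\theta_0+u\rho_je$ gives (c).

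It remains to derive (a) at level $j$ from (b) at all levels $i<j$. The constant in (b) is absolute, so constants do not accumulate in this induction.

*Step 1: the second derivative.* Fix $\theta\in B_j$. Write $H=2^j$, $g=g(\theta)$, $J=J^\pi_H(z,\theta)$ and $D=D^\pi_j(z,\theta)$. Let
$$\xi_t=\frac{\partial_ep_\theta}{p_\theta}(X_{t-1},X_t),\qquad\zeta_t=\frac{\partial^2_ep_\theta}{p_\theta}(X_{t-1},X_t).$$
Both are bounded by $c$. They are martingale differences because the rows of $p_\theta$ sum to one.

For a time interval $I$, let $\xi_I=\sum_{t\in I}\xi_t$ and $Y_I=\sum_{t\in I}w_t$. Put $Y=Y_{(0,H]}$. Differentiating the path probabilities gives
$$\partial_e^2J=\sum_tE[Y\zeta_t]+2\sum_{t<t'}E[Y\xi_t\xi_{t'}].\tag{3}$$

*Step 2: the future payoff.* Define
$$Z_t=(H-t)g+C-E[Y_{(t,H]}\mid\mathcal F_t].$$
Apply Lemma 1 to the continuation at time $t$, and then to the first $t$ slots. This gives
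$$0\le Z_t\le2H+C,\qquad EZ_t=(H-t)g+C-J+EY_{(0,t]}\le D.\tag{4}$$
Consequently $|E[Y\zeta_t]|=|E[\zeta_t(w_t-Z_t)]|\le cD$.

We also need a truncation bound. If $|I|=h\le2^N$ and $0\le Z\le2^{N+1}+2C$, then
$$E\bigl[|\xi_I|^\nu Z\bigr]\le c\,(hN)^{\nu/2}(EZ+1),\qquad\nu=1,2.\tag{5}$$
To see this, let $b$ bound $|\xi_t|$. The event $|\xi_I|>2b\sqrt{hN}$ has probability at most $2e^{-2N}$. Its contribution is at most $ch^\nu2^Ne^{-2N}\le ch^{\nu/2}$. On the complement the bound is immediate.

*Step 3: the cross terms.* Each pair $t<t'$ lies in exactly one product $I\times I'$ of sibling dyadic intervals. For each $i<j$ there are $H/(2h)$ sibling pairs of length $h=2^i$.

Consider one of them, $I=(t-h,t]$ and $I'=(t,t+h]$. Let $\pi'$ be the $h$-slot continuation at time $t$. Since $E[\xi_{I'}\mid\mathcal F_t]=0$, the payoff up to time $t$ and the switching charge both drop out:
$$E[Y\xi_I\xi_{I'}]=E\bigl[\xi_I\,\partial_eJ^{\pi'}_h(X_t,\theta)\bigr]-E[\xi_I\xi_{I'}Z_{t+h}].\tag{6}$$
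By (4), (5) and $2|\xi_I\xi_{I'}|\le\xi_I^2+\xi_{I'}^2$, the last term is at most $chND$ in absolute value.

For the first term, write $\partial_eJ^{\pi'}_h=h\,\partial_ea_i-\partial_eF^{\pi'}_i$. The part $h\,\partial_ea_i$ is deterministic and $E\xi_I=0$, so it contributes nothing.

Let $D'=D^{\pi'}_i(X_t,\theta)$. Lemma 1, applied before and after $I'$, gives
$$EJ^{\pi'}_h(X_t,\theta)\ge EY_{I'}\ge J-(H-h)g-2C.$$
Hence $ED'\le D+2C\le3D$. Since $\theta\in B_j\subseteq B_{i+1}$, we may use (b) at level $i$. With (2) and (5), it bounds the absolute value of the first term of (6) by
$$\frac8{\rho_i}E\bigl[|\xi_I|(D'+\sigma_i+\bar\sigma)\bigr]\le c\,h\Lambda\sqrt N\,(D+\sigma_i+\bar\sigma).$$

*Step 4: summation.* Sum over the sibling pairs and over $i<j$, and use $\sum_{i<j}\sigma_i\le N\bar\sigma$. Then (3) yields
$$|\partial_e^2J|\le cH\,(N^2+\Lambda N^{3/2})(D+\bar\sigma).$$
Since $\rho_j^2H=\Lambda^{-2}$ and $\Lambda=N^{7/4}$, this is (a). For $j=0$ there are no cross terms, so the same computation starts the induction. ∎

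We now turn the curvature bound into a bound on $\sigma_j$. With $e_1,\dots,e_d$ the coordinate vectors, define
$$\Delta_jf(\theta)=\sum_{m=1}^d\bigl[f(\theta+\rho_je_m)+f(\theta-\rho_je_m)-2f(\theta)\bigr].$$

**Lemma 4 (Near convexity).** For $0\le j<N$,
$$\sigma_{j+1}\le2^{j+1}\Delta_{j+1}g(\theta_0)+c+c\eta(\sigma_j+\bar\sigma).$$

*Proof.* Let $H=2^j$ and fix $z$. For $\theta\in B_{j+1}$, take the policy $\pi$ given by part 2 of Lemma 1 at $\theta$. By (2), $F^\pi_j(z,\theta)\le3C+\sigma_j+\bar\sigma$.

The ball $B_{j+1}$ has diameter at most $2\rho_j$. By Lemma 3(b), $F^\pi_j$ therefore varies on it by a factor of at most $\exp(16)$. By Lemma 3(a), $J^\pi_H$ differs on $B_{j+1}$ from its tangent plane at $\theta$ by at most $c\eta(1+\sigma_j+\bar\sigma)$.

We have $J^\pi_H\le Hg+C$ throughout $B_{j+1}$, and $J^\pi_H\ge Hg-C$ at $\theta$. Lowering the tangent plane thus gives an affine function that lies below $Hg$ on $B_{j+1}$ and is within
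$$\kappa=c+c\eta(\sigma_j+\bar\sigma)$$
of $Hg$ at $\theta$. The supremum $G$ of these affine functions, over $\theta\in B_{j+1}$, is convex. It satisfies $Hg-\kappa\le G\le Hg$ on $B_{j+1}$.

Let $a$ be an affine function supporting $G$ at $\theta_0$. The function $G-a$ is convex and nonnegative. Its maximum on the $\ell_1$ ball $B_{j+1}$ is therefore at most the sum of its values at the $2d$ vertices. That sum is
$$\Delta_{j+1}G(\theta_0)\le H\Delta_{j+1}g(\theta_0)+2d\kappa.$$
Thus $0\le Hg-a\le U$ on $B_{j+1}$, where $U=H\Delta_{j+1}g(\theta_0)+(2d+1)\kappa$. The affine function $(a+U)/H$ dominates $g$ there and shows that $\sigma_{j+1}\le2U$. ∎

Averaging over $\theta_0$ gives the result of this section.

**Theorem 1 (Stability).** In either model, for every reward table, every nonempty $A$ and every compact $Q\subset\Theta$,
$$\limsup_{N\to\infty}\int_Q\mathcal E^A_N(\theta)\,d\theta<\infty.$$

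*Proof.* Since $\psi$ is smooth and $0\le g\le1$, a change of variables gives
$$2^j\int\psi\,\Delta_jg=2^j\int g\,\Delta_j\psi\le c\,2^j\rho_j^2\le c.$$
Let $V=\max_{j\le N}\int\psi\,\sigma_j\,d\theta_0$, which is finite. We have $\sigma_0\le1$ and $\int\psi\bar\sigma\le2V$. Integrating Lemma 4 against $\psi$ gives $V\le c+c\eta V$. Since $\eta\to0$, it follows that $V$ is bounded for large $N$.

Now take the $2^N$-slot policy given by part 2 of Lemma 1 at $\theta_0$. Since $\rho_N=\varepsilon_N$, Lemma 3(c) and (2) give
$$\mathcal E_N(\theta_0)\le4(3C+\sigma_N+\bar\sigma).$$
Integrate this against $\psi$. ∎

## V. A distributed synchronized algorithm for costly communication

Theorem 1 requires accuracy close to $T^{-1/2}$. Forced exploration cannot supply this at polylogarithmic cost, so it must come from the data collected while exploiting. Our algorithm, *Distributed Learning with Robust Planning* (DLRP), first discards unnecessary resources. We will show that every good policy visits each remaining resource often enough to identify its transition matrix.

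### A. Definition of DLRP

The algorithm proceeds in epochs $l=1,2,\dots$, with parameters
$$N_l=\max\Bigl\{1,\ l-\bigl\lceil\tfrac{19}4\log_2l\bigr\rceil\Bigr\},\qquad H_l=2^{N_l},\qquad h_l=\lceil l^{1/8}\rceil.$$
Fix an ordering of the nonempty subsets of $\mathcal K$ by increasing size. All users break ties by the same rule.

Epoch $l$ uses the following counts from the exploitation block of epoch $l-1$. Set $v_t(k,x,\tau)=1$ if

- slots $t-\tau$ and $t$ both belong to that block,
- resource $k$ is used in both slots, possibly by different users, and by nobody in between, and
- $s^k_{t-\tau}=x$.

Otherwise set $v_t(k,x,\tau)=0$. Define
$$m(k,x,\tau)=\sum_tv_t(k,x,\tau),\qquad m(k,x,\tau,y)=\sum_tv_t(k,x,\tau)\,1\{s^k_t=y\}.$$

> **Fig. 1. Epoch $l$ of DLRP.**
>
> 1. *Exploration block.* For each triple $(i,k,n)$, perform one run of the $l^2$-slot policy that keeps users $i,\dots,i+n-1\pmod M$ on resource $k$ and the others on resource $k+1\pmod K$.
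> 2. *Exchange block.* In one slot, each user broadcasts its selections and observations since the previous exchange, with rewards rounded to within $2^{-l}$.
> 3. *Estimation.* Let $\hat r$ be the table seen in step 1, with unseen entries set to zero. Hats on $J$ and $W$ mean that $\hat r$ is used. Let $\hat\theta$ consist of the empirical transition matrices from the runs $(1,k,1)$, with uniform rows for unvisited states. Let $\Gamma_l$ be the set of parameters $\theta'$ such that $\|\theta'-\hat\theta\|\le l^{-1/4}$ and
> $$\bigl|m(k,x,\tau,y)-m(k,x,\tau)\,(P'^k)^\tau(x,y)\bigr|\le2\sqrt{l2^l}\tag{7}$$
> for all $k,x,y$ and $\tau\le l$.
> 4. *Choice of resources.* Let $A_l$ be the first set $A$ with $\hat W^A_{h_l}(\hat\theta)\ge\hat W^{\mathcal K}_{h_l}(\hat\theta)-\sqrt{h_l}$.
> 5. *Planning.* Choose $\pi_l\in\Pi^{A_l}_{H_l}$ to minimize
> $$\max_z\max_{\theta'\in\Gamma_l}\bigl[\hat W^{A_l}_{H_l}(\theta')-\hat J^{\pi}_{H_l}(z,\theta')\bigr].$$
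> If $\Gamma_l$ is empty, choose a fixed default policy.
> 6. *Exploitation block.* Perform $2^{l-N_l}$ runs of $\pi_l$.

Steps 3–5 form one computation, and every user obtains the same result. All block lengths are deterministic. Exploitation block $l$ has between $2^l$ and $2^{l+1}$ slots. For large $l$, it contains between $l^{19/4}$ and $2l^{19/4}$ runs.

### B. Analysis of the regret of DLRP

Fix the true $\theta\in\Theta$. From here on, constants and the meaning of "large $l$" may depend on the instance. Write $g=g_{\mathcal K}(\theta)$, $q=q(\theta)$ and $C=C(\theta)$.

Let $A^*$ be the first set with $g_{A^*}(\theta)=g$. Every nonempty proper subset of $A^*$ has strictly smaller gain. Define the loss of the planned policy by
$$L_l=\max_z\bigl[H_lg-J^{\pi_l}_{H_l}(z,\theta)\bigr]\le2H_l.$$
Let $\mathcal G_l$ be the event that exploration block $l$ reveals the whole reward table and that $\theta\in\Gamma_l$. This event is determined before exploitation block $l$ begins.

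**Lemma 5.** We have $P(\mathcal G_l^c)=O(4^{-l})$. For large $l$, on $\mathcal G_l$ we have $A_l=A^*$ and
$$L_l\le4+\min_{\pi\in\Pi^{A^*}_{H_l}}\max_z\max_{\theta'\in\Gamma_l}\bigl[W^{A^*}_{H_l}(\theta')-J^\pi_{H_l}(z,\theta')\bigr]=O(H_l/h_l).\tag{8}$$

*Proof.* In each slot, each state of a resource has conditional probability at least $q$. By Azuma's inequality, the following two statements hold in every exploration run, except with probability $O(\exp(-l^{4/3}/2))$. Each state occurs at least $ql^2/2$ times. Each transition count is within $l^{5/3}$ of the sum of its conditional means. In that case the whole table is revealed and $\|\hat\theta-\theta\|=O(l^{-1/3})$.

Next, a given pooled history of the users up to time $t-1$ occurs exactly when the states at the resource–slot pairs it lists take the values it lists. This history determines $v_t(k,x,\tau)$. If $v_t(k,x,\tau)\ne0$, independence and the Markov property show that $s^k_t$ has conditional law $(P^k)^\tau(x,\cdot)$.

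At $\theta'=\theta$, the expression in (7) is therefore a sum of at most $2^l$ martingale differences bounded by one. Each of the $O(l)$ constraints fails with probability at most $2e^{-2l}$. This proves the probability bound.

On $\mathcal G_l$, Lemma 1 and (1) give $\hat W^A_{h_l}(\hat\theta)=h_lg_A(\theta)+O(1)$ for every $A$. Hence $A_l=A^*$ for large $l$. Rounding changes an $H_l$-slot payoff by at most one, and $H_lg\le W^{A^*}_{H_l}(\theta)$. This gives the inequality in (8).

For the last bound in (8), write $h=h_l$ and $H=H_l$. Every $\theta'\in\Gamma_l$ satisfies $h^2\|\theta'-\theta\|=O(1)$. By (1) and subadditivity,
$$W^{A^*}_H(\theta')\le Hg+O(H/h+h).$$
Take the $h$-slot policy given by part 2 of Lemma 1 at $\theta$. By (1), its repeated runs earn at least $Hg-O(H/h+h)$ in $H$ slots under $\theta'$. Finally, $h=O(H/h)$. ∎

**Lemma 6.** There is $\beta>0$ such that the following holds except with probability $O(4^{-l})$. For every $k\in A^*$ and $x\in S^k$, resource $k$ is used while in state $x$ in at least $\beta2^l$ slots of exploitation block $l-1$.

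*Proof.* Work on $\mathcal G_{l-1}$ and put $H=H_{l-1}$. We first show that $\pi_{l-1}$ uses $k$ in $\Omega(H)$ slots in expectation, from any initial state. This is clear if $A^*=\{k\}$.

Otherwise let $\gamma=g-g_{A^*\setminus\{k\}}(\theta)>0$, and fix an integer $h\ge4C/\gamma$. Divide the horizon into $\lfloor H/h\rfloor$ windows of length $h$ and a remainder. Call a window *closed* if the continuation at its start avoids $k$ throughout the window on every state path.

By Lemma 1, a closed window has conditional expected payoff at most $h(g-\gamma)+C$. Any other window has conditional expected payoff at most $hg+C$. By (8),
$$Hg-o(H)\le J^{\pi_{l-1}}_H\le Hg+C\lfloor H/h\rfloor+h-h\gamma\,E[\text{number of closed windows}].$$
So for large $l$, at most half of the windows are closed in expectation. A window that is not closed uses $k$ with conditional probability at least $q^h$. This proves the claim.

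Selections in slot $t$ are $\mathcal F_{t-1}$-measurable. Each use of $k$ therefore finds state $x$ with conditional probability at least $q$. So each run contributes between $0$ and $H+2$ such slots, with conditional mean $\Omega(H)$. Azuma's inequality over the $\Omega(l^{19/4})$ runs completes the proof. ∎

The policy decides how long a resource is left unobserved, and this delay may depend on the last state seen. The next lemma shows that, for almost every parameter, no such choice can hide the transition matrix.

**Lemma 7.** For almost every $\theta$, the following holds except with probability $O(4^{-l})$:
$$\max_{\theta'\in\Gamma_l}\ \sum_{k\in A^*}\|P'^k-P^k\|=O\bigl(\sqrt{l2^{-l}}\bigr).$$

*Proof.* Work on $\mathcal G_l$ and the event of Lemma 6. Let $\tau_0=\lceil3/\beta\rceil$. At most $2^l/\tau_0+1$ uses of $k$ in block $l-1$ are not followed, within that block and within $\tau_0$ slots, by another use. Hence there is $\beta'>0$ such that, for large $l$,
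$$\text{for all }k\in A^*\text{ and }x\in S^k,\text{ some }\tau_x\le\tau_0\text{ has }m(k,x,\tau_x)\ge\beta'2^l.\tag{9}$$

For a vector $\boldsymbol\tau=(\tau_x)$ of positive integers, let $\Phi_{\boldsymbol\tau}(P)$ be the matrix whose row $x$ is $P^{\tau_x}(x,\cdot)$. This is a polynomial map from the affine space of matrices with unit row sums to itself. Its derivative at the identity multiplies row $x$ by $\tau_x$, and so is invertible. Its Jacobian determinant is therefore a nonzero polynomial.

There are countably many vectors $\boldsymbol\tau$. So for almost every $\theta$, all these derivatives are invertible at every $P^k$.

For $\theta'\in\Gamma_l$, applying (7) to both $\theta$ and $\theta'$ and using (9) gives
$$\|\Phi_{\boldsymbol\tau}(P'^k)-\Phi_{\boldsymbol\tau}(P^k)\|=O\bigl(\sqrt{l2^{-l}}\bigr).$$
Here $\boldsymbol\tau$ ranges over a finite set, and $\|\theta'-\theta\|\le2l^{-1/4}\to0$. Invertibility of the derivatives gives the result. ∎

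We can now bound the regret.

**Theorem 2.** Consider the model with costly communication, with any reward table and any costs. For Lebesgue-almost every $(P^1,\dots,P^K)$ and every initial state, DLRP has strong regret
$$R(T)=O(\log^6T).$$
It performs $O(\log T)$ computations, and $O(\log T)$ broadcasts in addition to those prescribed by the policies $\pi_l$.

*Proof.* By Theorem 1, a tail of the series $\sum_ll^{-5/4}\mathcal E^A_{N_l}$ is integrable on any given compact subset of $\Theta$. There are finitely many sets $A$. Hence for almost every $\theta$ there is $l_0$ such that
$$\sum_{l\ge l_0}l^{-5/4}\,\mathcal E^{A^*}_{N_l}(\theta)<\infty.\tag{10}$$
Fix a parameter satisfying (10) and Lemma 7.

For large $l$, we have $\varepsilon_{N_l}\ge l^{5/8}2^{-l/2}$, which exceeds the bound in Lemma 7. The values of policies in $\Pi^{A^*}_{H_l}$ depend only on the matrices $P^k$ with $k\in A^*$. In (8) we may therefore replace the other matrices of $\theta'$ by the true ones. The resulting parameter lies in $B(\theta,\varepsilon_{N_l})$. Thus
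$$L_l\le4+\mathcal E^{A^*}_{N_l}(\theta)$$
except with probability $O(4^{-l})$.

Measure the shortfall of each slot against $g$. The exploration and exchange blocks of epoch $l$ contribute $O(l^2)$. Each run contributes at most $L_l+4$ in conditional expectation. So the expected shortfall of epoch $l$ is at most
$$O\Bigl(l^{19/4}\bigl(1+\mathcal E^{A^*}_{N_l}(\theta)\bigr)\Bigr).$$
For $l\le\bar l$ we have $l^{19/4}\le\bar l^{\,6}\,l^{-5/4}$. By (10), the expected shortfall through epoch $\bar l$ is $O(\bar l^{\,6})$.

Suppose slot $T$ lies in epoch $\bar l$, so that $\bar l\le1+\log_2T$. Let $T'$ be the last slot of that epoch. For a fixed reward table, DLRP is itself a policy. Lemma 1, applied to its continuation at time $T$, gives
$$Tg-E\sum_{t\le T}w_t\le T'g-E\sum_{t\le T'}w_t+C=O(\log^6T).$$
The benchmark earns at most $Tg+C$. Finally, each user performs one computation and one exchange broadcast per epoch. ∎

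## VI. A distributed synchronized algorithm for limited feedback

The counts in Section V require the users to compare their logs, which is too slow without broadcasts. We now use counts that each user can keep alone.

### A. Definition of DLRP-F

The algorithm DLRP-F differs from DLRP in two ways.

First, $v_t(k,x,\tau)=0$ for $\tau>1$. If slots $t-1$ and $t$ both belong to the block, then
$$v_t(k,x,1)=\frac{1\{s^k_{t-1}=x\}}M\,\#\{i:\text{ user }i\text{ is on }k\text{ in slots }t-1\text{ and }t\}.$$
Otherwise $v_t(k,x,1)=0$. Each count is now $1/M$ times a sum of integers held by individual users.

Second, each user transmits only these integers, its rounded rewards and its exploration counts. This is a string of fixed length $O(l)$. After one slot in which everyone stays, the users transmit in turn.

To send a bit, the sender spends two slots on resource 1 or on resource 2, while all others are on resource 1. The others observe congestion $M$ or $M-1$, respectively. The exchange block takes $O(l)$ slots and respects the switching rule.

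### B. Analysis of the regret of DLRP-F

Lemmas 5 and 6 hold with the same proofs. The new weights lie in $[0,1]$ and are determined by the pooled history up to time $t-1$. They are nonzero only if resource $k$ was seen in state $x$ at time $t-1$. Only statement (9) needs a new argument.

**Lemma 8.** Under DLRP-F, statement (9) holds with $\tau_0=1$, except with probability $O(4^{-l})$.

*Proof.* Fix $k\in A^*$ and $x\in S^k$. Let $a$ be the number of switches onto $k$ during exploitation block $l-1$, and let $a_x$ be the number of these that find state $x$. Switches in slot $t$ are $\mathcal F_{t-1}$-measurable. By Azuma's inequality,
$$a_x\ge qa-2M\sqrt{l2^l}$$
except with probability $2e^{-2l}$.

A user who has just switched must stay for another slot. Therefore
$$M\,m(k,x,1)\ge a_x-M.$$

The users make at most $a+M$ uninterrupted stays on $k$ during the block, and each stay has one last slot. On the event of Lemma 6, this gives
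$$M\,m(k,x,1)\ge\beta2^l-a-M.$$
Use the first bound if $a\ge\beta2^l/2$, and the second otherwise. ∎

**Theorem 3.** Consider the limited feedback model of Section III-B, with any user-specific reward table and any costs. For Lebesgue-almost every $(P^1,\dots,P^K)$ and every initial state, DLRP-F has strong regret $O(\log^6T)$.

*Proof.* Lemma 8 supplies (9), and the rest of the proof of Lemma 7 is unchanged. Theorem 1 holds in this model. The exploration and exchange blocks still take $O(l^2)$ slots. The proof of Theorem 2 therefore applies. ∎

## VII. Discussion

### A. Observing only the rewards

The users in [1] do not sense the resource states. For almost every reward table, our users need not sense the states or the congestion levels either.

**Corollary 1.** Suppose the map $(x,n)\mapsto r^i_k(x,n)$ is injective for each $i$ and $k$. Then the bounds of Theorems 2 and 3 are attainable when a user's only feedback from its resource is its own reward.

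*Proof.* The difference between two stationary probabilities of $P^k$ is a rational function of $\theta$. It is not identically zero, as matrices with equal rows show. So for almost every $\theta$, the stationary probabilities of each resource are distinct. Number the states in decreasing order of these probabilities. There are finitely many renumberings, and each preserves null sets.

In exploration run $(i,k,n)$, user $i$ ranks the reward values it receives by frequency. It uses these rankings to decode rewards into pairs $(x,n)$ throughout the epoch.

On the concentration event in the proof of Lemma 5, the vector $\mu$ of state frequencies in the run satisfies $\|\mu-\mu P^k\|=O(l^{-1/3})$. Hence $\mu$ is within $O(l^{-1/3})$ of the stationary distribution. So all decodings in epoch $l$ are correct except with probability $O(4^{-l})$. A user who meets an unrecognized reward, or a history that its plan does not cover, stays in place until the current block ends.

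Decoding errors do not alter the schedule, and the concentration bounds in Lemma 5 hold whatever the users do outside exploration. The analysis of epoch $l$ needs correct decoding only in epochs $l-2$, $l-1$ and $l$. Errors therefore add $O(2^l4^{-l})$ to its expected shortfall, which is summable. Less feedback cannot improve the benchmark. ∎

### B. Limitations

The constants in Theorems 2 and 3 depend on the instance and are not explicit. Some dependence is unavoidable, since the worst-case regret is $\Omega(\sqrt T)$ even for one user [7]. We make no claim about the exceptional null set, or about the optimality of the exponent 6.

Planning is a finite but very large optimization. As in [1], it is charged per call, and we do not claim computational efficiency.

The broadcasts in Theorem 2 carry long logs. Theorem 3 exchanges only $O(\log^2T)$ bits for learning, but it relies on the switching rule. We do not know whether polylogarithmic strong regret is possible with neither broadcasts nor that rule. Theorem 1 still holds in that setting. What is missing is a way to identify the transition matrices from counts kept by individual users.

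## VIII. Conclusion

Users who share restless resources can learn to match the best decentralized dynamic policy, with $O(\log^6T)$ regret on almost every instance. The bound includes communication, computation and switching costs. It follows from a stability theorem that uses little more than the ability to continue and restart policies, and so requires no description of the optimal policy.
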